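# Explainability Requirements under Unknown Similarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a system is explainable to an agent depends on which executions the agent regards as similar. Finkbeiner and Siber showed that their counterfactual epistemic temporal logic YLTL has a decidable model-checking problem when this similarity relation is supplied as a temporal formula. We study how much of this result survives when the relation is unknown, by asking whether a finite system satisfies a formula under *some* similarity relation. For arbitrary preorders and formulas without nested counterfactuals, this problem is $\Sigma^1_3$-complete, already for one fixed formula. It stays undecidable if the relation must be definable in temporal logic. For *total* preorders the problem becomes decidable, provided that counterfactuals are not nested and that knowledge about them belongs to one agent and occurs positively. This fragment contains the explainability requirements of Finkbeiner and Siber. Dropping any one of these restrictions leads to undecidability, and nesting makes the problem $\Sigma^2_1$-complete.

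## 1 Introduction

A counterfactual explanation tells an agent what would have happened in the most similar executions in which it had acted differently. Finkbeiner and Siber [8] turn this idea into a system requirement. In their logic YLTL, *Internal Counterfactual Explainability* (ICE) is the formula

$$\mathsf G\Big(\neg\mathit{offer}\to\bigvee_{\alpha,\beta\in \mathit{Att}(a)}\mathsf K_a\big((\alpha\wedge\beta)\mathbin{\Diamond\!\!\to}_a\mathit{offer}\big)\Big).$$

It asks that a rejected applicant $a$ always knows some attributes with which it might have received an offer. Their main theorem is that YLTL model checking is decidable for finite systems.

The algorithm needs a complete description of each agent's similarity relation, which stands for the agent's own causal model. A designer rarely has such a description. More often the designer knows a few counterfactuals that the agent accepts. This raises two questions. Is there *any* similarity relation under which these assumptions hold? And is the system explainable under *every* relation that satisfies them? We call the first question *consistency* and the second *entailment*.

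**Total and Non-Total Similarity.** Lewis [14] assumed that any two worlds are comparable in similarity. YLTL drops this assumption in order to accommodate subset-based relations. When the relation is given, model checking is decidable either way. We show that when it is unknown, totality separates a decidable problem from one at the third level of the analytical hierarchy.

The table shows our results on consistency. A formula is *flat* if its counterfactuals are not nested. A knowledge operator is *outer* if a counterfactual lies in its scope. Neither column assumes that the relations are definable.

| Formulas | Arbitrary preorders | Total preorders |
|---|---|---|
| flat, no outer knowledge | $\Pi^1_2$-complete | decidable |
| flat, positive outer knowledge of one agent | $\Sigma^1_3$-complete | decidable |
| flat | $\Sigma^1_3$-complete | undecidable |
| all | $\Sigma^2_1$-complete | $\Sigma^2_1$-complete |

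**Contributions.**

- We determine the exact degree of consistency for flat formulas over arbitrary preorders. The lower bounds use fixed formulas whose counterfactuals have atomic arguments. For definable relations, as used in [8], we show that consistency is $\Sigma^0_1$-complete (Theorem 1).
- We show that the truth values that non-nested counterfactuals can take along a trace under total preorders form an $\omega$-regular set, even without the limit assumption. For total preorders, this decides consistency of formulas in the second row of the table, and whether they entail ICE (Theorem 2).
- We show that each restriction on the formulas in this decidability result is needed (Proposition 1 and Theorem 3).

## 2 Preliminaries

We recall the models and the logic of [8].

### 2.1 Multi-Agent Systems

A *system* $\mathcal E=(\mathcal K,\Omega)$ consists of a finite Kripke structure $\mathcal K$ over propositions $\mathit{AP}$ and a set $\Omega(a)\subseteq\mathit{AP}$ of observable propositions for each agent $a$. The structure has one initial state, and every state has a successor. We write $\Pi\subseteq(2^{\mathit{AP}})^\omega$ for its set of traces.

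A *similarity* $\Sigma$ assigns to each agent $a$ and trace $\pi$ a preorder $\le_a^\pi$ on $\Pi$ such that $\sigma\le_a^\pi\pi$ implies $\pi\le_a^\pi\sigma$. We omit the indices when they are clear. A trace $\sigma$ is *accessible* if $\pi\le\sigma$.

The similarity is *total* if each of its preorders compares any two traces. It is *definable* if, for each agent, the relation $\{(\pi,\sigma,\sigma')\mid\sigma\le_a^\pi\sigma'\}$ is given by an LTL formula, possibly with past operators, that reads the three traces in parallel.

### 2.2 The Logic YLTL

YLTL extends LTL with past by knowledge and counterfactuals. We write $\mathsf X,\mathsf F,\mathsf G$ for 'Next', 'Eventually' and 'Globally'. The formula $\mathsf K_a\varphi$ holds at $(\pi,i)$ if $\varphi$ holds at $(\sigma,i)$ for all traces $\sigma$ that agree with $\pi$ on $\Omega(a)$ at positions $0,\dots,i$.

To evaluate a counterfactual of agent $a$ at $(\pi,i)$, let $P$ and $Q$ be the sets of traces that satisfy its antecedent $\varphi$ and its consequent $\psi$ at position $i$. Call $\sigma\in P$ *safe* if every $\sigma'\in P$ with $\sigma'\le_a^\pi\sigma$ lies in $Q$.

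- 'Would', $\varphi\mathbin{\Box\!\!\to}_a\psi$, holds if no trace of $P$ is accessible or some accessible trace of $P$ is safe.
- 'Might', $\varphi\mathbin{\Diamond\!\!\to}_a\psi$, abbreviates $\neg(\varphi\mathbin{\Box\!\!\to}_a\neg\psi)$. It holds if $P$ has an accessible trace and every accessible $\sigma\in P$ has some $\sigma'\le\sigma$ in $P\cap Q$.
- 'Universal Would' holds if every accessible $\sigma\in P$ has a safe $\sigma'\le\sigma$. Its dual is 'Existential Might'.

For total preorders the two 'Would' operators coincide. Both say that $P$ is empty or that some trace of $P\cap Q$ is strictly below all traces of $P\setminus Q$.

We write $\mathcal E,\Sigma\vDash\varphi$ if $\varphi$ holds at position $0$ of every trace. For definable $\Sigma$ this is decidable [8, Theorem 1].

The semantics of a counterfactual-free formula can be written directly in the monadic second-order logic S1S. Its truth at $(\pi,i)$ is therefore an effectively $\omega$-regular property [2].

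We use the lightface analytical classes $\Sigma^1_n$ and $\Pi^1_n$ [21]. A set is $\Sigma^2_1$ if it is defined by existential quantifiers over sets of reals, followed by a formula of second-order arithmetic. Completeness refers to computable many-one reductions.

## 3 An Example

The preorder $\le_a^\pi$ is the same at all positions of $\pi$, so counterfactuals at different times constrain each other. Consider a hiring system with an actual trace $\pi$ and three alternatives $x,y,z$. The proposition $p$ says that the applicant presents a certificate.

| Position | Traces with $p$ | Traces with $\mathit{offer}$ |
|---|---|---|
| 1 | $x,y$ | $x$ |
| 2 | $y,z$ | $y$ |
| 3 | $x,z$ | $x$ |

Suppose we know only that $p\mathbin{\Box\!\!\to}_a\mathit{offer}$ holds on $\pi$ at positions 1 and 2. If the preorder is total, then $x<y$ and $y<z$. Hence $x<z$, and the explanation $p\mathbin{\Diamond\!\!\to}_a\mathit{offer}$ holds at position 3, whatever the remaining comparisons are.

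If all traces are accessible but the preorder need not be total, the assumptions say only that $y\not\le x$ and $z\not\le y$. The order in which $z<x$ and $y$ is incomparable to both satisfies them and falsifies the explanation.

In a non-total preorder, then, 'Might' demands comparisons and 'Would' forbids them. Our lower bound combines these two effects to store a computation in the preorder.

## 4 Model Checking without a Similarity Relation

### 4.1 Problems and Profiles

A formula $\varphi$ is *consistent* with $\mathcal E$ if $\mathcal E,\Sigma\vDash\varphi$ for some similarity $\Sigma$. It *entails* $\psi$ on $\mathcal E$ if every such $\Sigma$ also satisfies $\psi$. Both notions can be restricted to total or to definable similarities. All traces share their first letter, so $\varphi$ entails $\psi$ exactly when $\varphi\wedge\neg\mathsf K_a\psi$ is inconsistent.

We use three classes of flat formulas.

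- A flat formula is *basic* if it has no outer knowledge operator.
- It is *$a$-positive* if every outer knowledge operator is $\mathsf K_a$ and occurs under an even number of negations.
- It is an *$a$-invariant* if it has the form $\mathsf G\beta$, where $\beta$ is built with $\wedge$ and $\vee$ from basic formulas and from formulas $\mathsf K_a\chi$ with $\chi$ basic.

ICE and its weak, general and external variants from [8] are invariants, and every $a$-invariant is $a$-positive.

Fix a flat formula $\varphi$. The *profile* of a trace $\pi$ is the infinite word $\lambda$ that lists the truth values of the counterfactuals of $\varphi$ along $\pi$. By flatness, it depends only on the preorders attached to $\pi$, and these can be chosen independently for each trace. A pair $(\pi,\lambda)$ is *realizable* if some similarity gives $\pi$ the profile $\lambda$. It is *totally realizable* if a total one does.

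A *knowledge table* $\kappa$ assigns a truth value to each outer subformula $\mathsf K_b\chi$ and each finite sequence of observations of $b$. Given $\pi$, $\lambda$ and $\kappa$, we *evaluate* subformulas along $\pi$ as follows. Counterfactuals are read from $\lambda$, and outer knowledge subformulas from $\kappa$. Counterfactual-free subformulas get their true values. The Boolean and temporal clauses determine the rest.

The pair $(\pi,\lambda)$ is *$\kappa$-good* if $\varphi$ evaluates to true at position $0$, and $\chi$ evaluates to true wherever $\kappa$ declares $\mathsf K_b\chi$ true. This is an effectively $\omega$-regular property of $\pi$, $\lambda$ and the values of $\kappa$ along $\pi$.

### 4.2 Non-Total Similarity

We start with the upper bounds.

**Lemma 1.** *Consistency is in $\Sigma^1_3$ for flat formulas and in $\Pi^1_2$ for basic formulas.*

*Proof.* We first show that realizability is $\Sigma^1_1$. View $\Pi$ as a first-order structure with a constant for $\pi$, the preorders attached to $\pi$, and one unary predicate for each argument of a counterfactual and each position. Each bit of the profile is the truth value of a first-order sentence.

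Take a countable elementary substructure, and make every trace outside it comparable only to itself. These traces are inaccessible and below no other trace, so the profile is unchanged. Hence a realizable pair has a witness that consists of a sequence of traces and preorders on that sequence. Checking such a witness is arithmetical.

Next, $\varphi$ is consistent if and only if there are a table $\kappa$ and a countable set $D$ of pairs, at most one per trace, with the following properties.

1. Every pair in $D$ is realizable and $\kappa$-good.
2. Whenever $\kappa$ declares $\mathsf K_b\chi$ false on the observations of a trace prefix, $D$ contains a pair that starts with these observations and on which $\chi$ evaluates to false at that position.
3. Every trace has a realizable $\kappa$-good profile.

Given a similarity that satisfies $\varphi$, take the true table and one witness for each false entry. Conversely, extend $D$ by property 3 to one profile per trace, and choose preorders that realize these profiles. By induction on subformulas, evaluation agrees with truth. In the knowledge case, goodness justifies the true entries of $\kappa$ and property 2 justifies the false ones.

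Both $\kappa$ and $D$ are coded by reals, and property 3 is $\Pi^1_2$. This gives $\Sigma^1_3$. For basic formulas there is no table, and only property 3 remains. ∎

**Tableaux.** By Kleene's normal form [21], every $\Sigma^1_3$ set reduces to the truth of statements

$$\exists\xi\;\forall\eta\;\exists\zeta:\quad \zeta\text{ has infinitely many 1s, and }M\text{ runs forever on }(\xi,\eta,\zeta).\tag{1}$$

Here $M$ is a deterministic Turing machine whose one-way infinite tape initially holds $\xi,\eta,\zeta\in\{0,1\}^\omega$ on three tracks. The gaps between the 1s of $\zeta$ code the function bound by the innermost quantifier. For $\Pi^1_2$ sets, $M$ can be taken to ignore $\xi$.

The usual encoding of computations yields a finite set $T$ of cell contents and a set of legal windows of two rows and three columns. It also yields sets $T_0,T_1\subseteq T$ of initial contents for the first cell and for the later cells. A *tableau* is a map $\tau:\mathbb N^2\to T$ whose windows are all legal and whose row $\tau(0,\cdot)$ lies in $T_0T_1^\omega$. The machine runs forever on $(\xi,\eta,\zeta)$ exactly if some tableau has these tracks in row $0$.

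**The Formulas.** There is one agent $a$, and $\Omega(a)=\emptyset$. Let $\theta=(p\mathbin{\Diamond\!\!\to}_a q)$, and let

$$\begin{aligned}
\Phi_0&=\mathsf G\big(w\to(p\mathbin{\Box\!\!\to}_a q)\big)\;\wedge\;\mathsf G(m\to\theta)\;\wedge\;\mathsf{GF}(f\wedge\theta),\\
\Phi_1&=\Phi_0\;\wedge\;\mathsf G\Big(c\to\big(\mathsf K_a(c\to\theta)\vee\mathsf K_a(c\to\mathsf X\theta)\big)\Big).
\end{aligned}$$

The formula $\Phi_0$ is basic and $\Phi_1$ is $a$-positive. Like ICE, the last conjunct of $\Phi_1$ asks the agent to know one of several counterfactuals.

**The System.** The system $\mathcal E_M$ has a *reference trace* $\pi_\eta$ for each $\eta\in\{0,1\}^\omega$. It also has *gadget traces* $x_i$, $u_i$ and $y_{j,t,b}$ for $i,j\in\mathbb N$, $t\in T$ and $b\in\{0,1\}$. Write $y(i,j,t)$ for $y_{j,t,\,i\bmod 2}$. Relative to a preorder, we say that

- $x_i$ *claims* $t$ at column $j$ if $y(i,j,t)\le x_i$;
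- $x_{i+1}$ *confirms* $t$ at column $j$ if $y(i,j,s)\le x_{i+1}$ for all $s\ne t$.

A *rule* is a pair $(A,B)$ of disjoint sets of gadget traces. Placing it at a position means that, among the gadget traces, $p$ holds there exactly on $A\cup B$ and $q$ holds exactly on $B$.

The positions after $0$ are divided into blocks of a fixed length $\ell$. Block $n\ge0$ carries the following rules, one per position.

- **(R1)** $(\emptyset,\{x_n\})$, and $(\emptyset,\{y_{n,t,b}\})$ for all $t,b$.
- **(R2)** $(\{u_n\},\{x_n\})$.
- **(R3)** $(\{y(n,j,t)\mid j\in\mathbb N,\,t\in T\},\{u_n,u_{n+1}\})$.
- **(R4)** For each $b\in\{0,1\}$, consider the following condition on $x_{i+1}$, where $i\equiv b\pmod 2$: there is a legal window with earlier row $t_0t_1t_2$ and later row $t'_0t'_1t'_2$ such that $x_{i+1}$ confirms $t_d$ and claims $t'_d$ at column $n+d$, for $d=0,1,2$. This is a monotone Boolean function of finitely many statements $y\le x_{i+1}$. Write it as a conjunction of positive clauses. For each clause, with set $B$ of traces $y$, include $(\{x_{i+1}\mid i\equiv b \pmod 2\},B)$.
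- **(R5)** $(\{x_0\},\{y(0,n,t)\mid t\in T_{\min(n,1)}\})$.
- **(R6)** For each track $k\in\{1,2,3\}$ and bit $d$, the *test* $(k,d)$, which is $(\{x_0\},\{y(0,n,t)\mid t\in T_0\cup T_1\text{ has }d\text{ on track }k\})$. Test $(1,1)$ directly follows test $(1,0)$.

Reference traces never satisfy $p$ or $q$, and only they satisfy $w,m,f,c$. In block $n$ of $\pi_\eta$,

- $w$ holds at (R1) and (R2);
- $m$ holds at (R1), (R3), (R4), (R5) and the test $(2,\eta_n)$;
- $f$ holds at the test $(3,1)$, and $c$ at the test $(1,0)$.

A finite Kripke structure generates these traces. One component chooses a bit $\eta_n$ in each block and produces the reference traces. There is one further component for each *kind* of gadget trace: $x_0$, the other $x_i$ of a given parity, the $u_i$ of a given parity, and the $y_{j,t,b}$ with given $t,b$.

Such a component counts positions modulo $2\ell$ and remembers whether it is in block $0$. It also stores the index of the trace minus the current block number, clipped to $\{-1,\dots,3\}$. It guesses the initial value and the block in which the value drops from $3$ to $2$, subject to its kind. This information determines $p$ and $q$. We label every state with its own name as well, so that distinct paths have distinct traces.

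The paths that keep the value $3$ forever give finitely many additional *limit traces*. These satisfy $p$ only at positions of (R3) and (R4), and they never satisfy $q$.

**Lemma 2.** *Let $\eta\in\{0,1\}^\omega$.*

*(a) Suppose that the first two conjuncts of $\Phi_0$ hold on $\pi_\eta$ under some similarity. Then there is a tableau $\tau$ with second track $\eta$ such that $\tau(0,n)$ has $d$ on track $k$ whenever $\theta$ holds at test $(k,d)$ of block $n$.*

*(b) For every tableau $\tau$ with second track $\eta$, there is a partial order with least element $\pi_\eta$ under which these conjuncts hold on $\pi_\eta$, and $\theta$ holds at test $(k,d)$ of block $n$ whenever $\tau(0,n)$ has $d$ on track $k$. Its chains have at most five elements.*

*Both parts remain true if 'Would' is replaced by 'Existential Might' and 'Might' by 'Universal Would'.*

*Proof.* (a) By (R1), all $x_i$ and all $y_{j,t,b}$ are accessible. At (R2) the only trace that can be safe is $x_n$, so $u_n\not\le x_n$. By (R3), each $y(i,j,t)$ lies above $u_i$ or $u_{i+1}$. Transitivity gives

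$$y(i,j,t)\not\le x_i\quad\text{or}\quad y(i,j,t)\not\le x_{i+1}.\tag{2}$$

By (R4) and (R5), at every column $j$ the trace $x_i$ claims some $t$ and the trace $x_{i+1}$ confirms some $t'$. If $t\neq t'$, then $y(i,j,t)$ violates (2). So all symbols claimed by $x_i$ or confirmed by $x_{i+1}$ at column $j$ are equal. Call this symbol $\tau(i,j)$.

By (R4) all windows of $\tau$ are legal, and by (R5) its row $0$ is initial. If $\theta$ holds at test $(k,d)$ of block $n$, then $x_0$ claims at column $n$ a symbol with $d$ on track $k$, and this symbol is $\tau(0,n)$. In particular, the second track is $\eta$.

(b) Let $S_i$ consist of the traces $y(i,j,\tau(i,j))$ and, if $i>0$, the traces $y(i-1,j,s)$ with $s\ne\tau(i-1,j)$, for all $j$. Define

$$y<x_i\iff y\in S_i,\qquad u_i<y\iff y\notin S_i,\qquad u_l<x_i\iff S_i\not\subseteq S_l.$$

Put $\pi_\eta$ below all other traces, put the limit traces above all gadget traces, and add no other strict comparisons. This is transitive, since $u_l<y<x_i$ means $y\in S_i\setminus S_l$.

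All traces are accessible and $u_n\not\le x_n$, which gives (R1) and (R2). Each $y(n,j,t)$ lies in exactly one of $S_n$ and $S_{n+1}$, which gives (R3). The trace $x_i$ claims row $i$ of $\tau$ and $x_{i+1}$ confirms it, which gives (R4), (R5) and the tests. The limit traces meet their obligations because they lie above all gadget traces.

Now consider the other two operators. In (a), 'Existential Might' gives accessibility at (R1) and excludes the strict inequality $u_n<x_n$ at (R2). 'Universal Would' at (R3) puts $u_i$ or $u_{i+1}$ strictly below $y(i,j,t)$. So (2) still holds. At the remaining rules, 'Universal Would' puts a trace of $B$ below every trace of $A$, as before. In (b), $x_n$ witnesses 'Existential Might' at (R2), and the single trace of $B$ witnesses it at (R1). At every rule all traces of $B$ are safe, so 'Universal Would' holds wherever 'Might' does. ∎

**Theorem 1 (Non-Total Similarity).**

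1. *Consistency of basic formulas is $\Pi^1_2$-complete. Hardness holds for the fixed formula $\Phi_0$.*
2. *Consistency of flat formulas is $\Sigma^1_3$-complete. Hardness holds for the fixed $a$-positive formula $\Phi_1$.*
3. *Consistency over definable similarities is $\Sigma^0_1$-complete. Hardness holds for $\Phi_0$.*

*Proof.* Lemma 1 gives the first two upper bounds. For the third, enumerate LTL formulas, check in S1S that they define a similarity, and apply [8, Theorem 1].

The conjunct $\mathsf{GF}(f\wedge\theta)$ can hold only on traces that carry $f$. We therefore make one addition to $\mathcal E_M$. Each block gets a final position at which all gadget and limit traces satisfy $f$, $p$ and $q$, and the reference traces satisfy none of $p,q,w,m,f,c$. This position is the only exception to the labeling described above, and it does not affect Lemma 2.

On a gadget or limit trace, $\theta$ holds at this position under every similarity, because the trace is accessible from itself and all $p$-traces satisfy $q$. The guards $w,m,c$ never hold on such a trace. So $\Phi_0$ and $\Phi_1$ constrain only the reference traces. For every other trace $\pi$ we may use the order in which $\pi$ is least and all other traces are incomparable.

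(1) By Lemma 2, $\Phi_0$ is consistent exactly if for every $\eta$ some tableau has second track $\eta$ and infinitely many 1s on the third track. If $M$ ignores $\xi$, this is statement (1).

(2) The agent observes nothing. So the last conjunct of $\Phi_1$ says that each block $n$ has a bit $\xi_n$ such that $\theta$ holds at test $(1,\xi_n)$ on *all* reference traces. By Lemma 2(a), the tableaux for all $\eta$ then have the same first track $\xi$, and statement (1) follows. Conversely, if statement (1) holds, Lemma 2(b) supplies the orders.

(3) Given a machine $N$, let $M$ find the first 1 of $\zeta$, say at position $n$, and simulate $N$ for $n$ steps. If $N$ has halted, $M$ stays in its configuration forever. Otherwise $M$ halts. Keep only the reference trace for $\eta=0^\omega$.

If $N$ does not halt, no similarity satisfies $\Phi_0$. If $N$ halts within $n$ steps, take the tableau for $\xi=0^\omega$ and $\zeta=0^n1^\omega$. For some $C$ it satisfies $\tau(i,j)=\tau(\min(i,C),\min(j,C))$.

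In the order of Lemma 2(b), the comparison of two distinct gadget traces then depends only on their kinds and on their indices clipped at $C+1$. The strict order is thus a finite union of products of sets of traces, and each of these sets is LTL-definable from the state names. Equality of traces is LTL-definable too. Hence the similarity is definable. ∎

The proposition $\mathit{offer}$ never holds in these systems, so ICE fails under every similarity. Deciding whether $\Phi_1$ entails ICE on a given system is therefore $\Pi^1_3$-complete.

The statement that a non-constructible real exists is $\Sigma^1_3$ [13], and our reduction is correct provably in ZFC. So there is a specific finite system with which $\Phi_1$ is inconsistent in Gödel's constructible universe, and consistent after adding a Cohen real.

### 4.3 Total Similarity

We now show that total preorders cannot store such grids. One difficulty is that closest traces need not exist. Suppose that $\sigma_n$ satisfies $p$ only at positions $n$ and $n+1$, and $q$ only at position $n$, and that no other traces satisfy $p$. Requiring $p\mathbin{\Box\!\!\to}_a q$ from position $2$ on forces $\sigma_1>\sigma_2>\cdots$. The antecedent $\mathsf Fp$ then has no closest trace. Our automaton must account for such descending chains.

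**Lemma 3.** *For a system and a flat formula, the set of totally realizable pairs $(\pi,\lambda)$ is effectively $\omega$-regular.*

*Proof.* The preorders of different agents are independent, so it suffices to treat one agent.

*Traces as paths.* Annotate every trace with the truth values of the arguments of the counterfactuals. The annotated traces form an $\omega$-regular language. Every such language effectively has a Büchi automaton with at most one accepting run per word [1]. Take such an automaton whose states remember the last letter read.

Form a layered graph whose nodes on level $n$ are the states occupied by accepting runs after the letter at position $n$. Its edges are the transitions. Traces correspond bijectively to the accepting paths that start on level $0$, and we identify the two. The levels have bounded size, and a subset construction computes them one after another.

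Given a total preorder and nodes $v,v'$ on level $n$, write $v\trianglelefteq_n v'$ if every trace through $v'$ has a trace through $v$ that is at least as close. This is a total preorder on the level. As the level is finite, 'Would' holds at $n$ exactly if no node satisfies the antecedent, or some node that satisfies antecedent and consequent is strictly below all nodes that satisfy the antecedent but not the consequent.

It therefore suffices to recognize the pairs $(\pi,(\trianglelefteq_n)_n)$ that arise from total preorders in which $\pi$ is least.

*Certificates.* A certificate chooses *breakpoints* $0<n_1<n_2<\cdots$ and uses the following *items*:

- a primary item $\rho(v)$ for every node $v$;
- a secondary item $\rho'(v)$ for some nodes $v$;
- a *stamp* $t(c)$ for every primary or secondary item $c$ on a level $n_j$.

*Bag* $n$ contains the primary and secondary items of levels $n$ and $n+1$, and the stamps of the last breakpoint $n_j\le n$, if there is one. The certificate totally preorders each bag, and consecutive bags agree on their common items. It also declares each item *open* or *closed*. Stamps are closed, and equivalent items in a bag have the same status. We require the following.

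- **(C1)** On level $n$, we have $\rho(v)\le\rho(v')$ iff $v\trianglelefteq_n v'$. The primary items of the nodes of $\pi$ are closed and least in their bags.
- **(C2)** If $\rho'(v)$ exists, then $\rho(v)\le\rho'(v)$. If $\rho(v)$ is open, then $\rho'(v)$ exists and is equivalent to it.
- **(C3)** Every node $v$ has a successor $v'$ with $\rho(v')\le\rho(v)$. Unless it is on level $0$, it also has such a predecessor. If $\rho'(v)$ exists, then $v$ has a successor $v'$ with $\rho'(v')\le\rho'(v)$.
- **(C4)** Let $c$ be an item of a node $v$ on level $n_j$. Then $c\le t(c)$, with equivalence if $c$ is closed. Also $t(c)<d$ for every primary or secondary item $d>c$ of that level.
- **(C5)** For $c$ and $v$ as in (C4), some path from $v$ to level $n_{j+1}$ visits an accepting state and has $\rho(v')\le t(c)$ at all its nodes $v'$. If $c$ is secondary, there are two distinct such paths.

The bags have bounded size, and boundedly many paths from (C5) cross each level. So a Büchi automaton can guess and check a certificate, together with the accepting path of $\pi$. It remains to show that a certificate exists exactly when a suitable preorder does.

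*From a preorder to a certificate.* We interpret items as nonempty upward-closed sets of traces, ordered by reverse inclusion. An item is closed if it has the form ${\uparrow}\sigma=\{\sigma'\mid\sigma\le\sigma'\}$. Let

$$\begin{aligned}
\rho(v)&=\{\sigma\mid\text{some trace through }v\text{ is }\le\sigma\},\\
\rho'(v)&=\{\sigma\mid\text{infinitely many traces through }v\text{ are }\le\sigma\},
\end{aligned}$$

where $\rho'(v)$ is omitted if it is empty.

Condition (C1) is immediate. If $\rho(v)$ is open, there is no least trace through $v$, and (C2) follows. Each set $\rho(v)$ is contained in the union of the corresponding sets of the successors of $v$. The same holds for predecessors, and for $\rho'$ with successors. Upward-closed sets form a chain and these unions are finite, so (C3) follows.

Suppose that $n_j$ has been chosen, and let $c$ be an item of a node $v$ on that level. If $c$ is closed, pick $\sigma$ with $c={\uparrow}\sigma$. Otherwise pick $\sigma\in c$ outside the finitely many items of the level that are properly contained in $c$. Then $t(c)={\uparrow}\sigma$ satisfies (C4).

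Some trace through $v$ is $\le\sigma$. If $c$ is secondary, infinitely many are, and two of them differ after level $n_j$. All nodes $v'$ of these traces satisfy $\rho(v')\le t(c)$. Choose $n_{j+1}$ so large that all selected traces have visited an accepting state after level $n_j$ and all selected pairs have differed. This gives (C5).

*From a certificate to an order on items.* Merge the bags from left to right. A new item that is equivalent in its bag to an old item joins that item's class. Every other new item is inserted immediately above the class of the greatest old item below it in its bag, or at the bottom if there is none. Items inserted in the same place keep their order from the bag.

The result is a total preorder on all items that extends every bag. The status is constant on its classes, and the primary items along $\pi$ lie in the least class. By (C4) and the insertion rule,

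$$\text{if } c\text{ is on level }n_j\text{, and }d>c\text{ occurs in a bag before }n_j\text{, then }t(c)<d.\tag{3}$$

If such an earlier item $d$ is closed, then already $c\le d$ implies $t(c)\le d$. Indeed, either (3) applies, or $c$ is equivalent to $d$, hence closed and equivalent to $t(c)$.

A path provided by (C5) for $c$ ends in a node $v'$ with $\rho(v')\le t(c)$. Since $t(c)$ is closed, we get $t(\rho(v'))\le t(c)$. We can therefore append the path for $\rho(v')$ and repeat. So every path from (C5) for $c$ extends to an infinite accepting path whose primary items are all $\le t(c)$.

Add a new greatest element $\top$ to the order. We obtain two facts.

**(A)** *If $\rho(v)$ is closed, some trace through $v$ has all its primary items $\le\rho(v)$.*

Use (C3) to go back to level $0$ and forward to a node $v'$ on a later breakpoint. Then $t(\rho(v'))\le\rho(v)$, and we continue with the accepting path just constructed.

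**(B)** *If $\rho(v)$ is open and $d>\rho(v)$, infinitely many traces through $v$ have all their primary items $<d$.*

By (C2) and (C3), there is an infinite path $z$ from level $0$ through $v$ whose primary items are all $\le\rho(v)$, and whose nodes from $v$ on have secondary items $\le\rho(v)$. It need not be accepting. For every large $j$, the secondary item $c$ of $z$ on level $n_j$ has $t(c)<d$ by (3). One of its two paths from (C5) differs from $z$. This gives a suitable trace that first leaves $z$ on a level in $(n_j,n_{j+1}]$. Different $j$ give different traces.

*From the order on items to a preorder on traces.* Let $L$ be the countable linear order of the classes of items, together with $\top$. Whenever an open class has an immediate successor, insert an infinite descending sequence between the two. Now no open class has an immediate successor. Fact (B) also holds for an inserted element $d$, because the items below $d$ are exactly those below the next original element.

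We define a rank $r:\Pi\to L$ in three stages.

1. If the primary items along a trace have a maximum and it is closed, that class is the rank of the trace. In particular, $\pi$ gets the least rank.
2. Enumerate the pairs $(v,d)$ with $\rho(v)$ open and $d>\rho(v)$. For each, pick $d'$ with $\rho(v)<d'<d$. By (B), choose a trace through $v$ that was not chosen for an earlier pair and whose primary items are all $<d'$. If it has no rank yet, give it rank $d'$. In either case its rank is $<d$.
3. Give all remaining traces rank $\top$.

Every trace through $v$ has rank $\ge\rho(v)$. If $\rho(v)$ is closed, this bound is attained, by (A). If $\rho(v)$ is open, the bound is not attained, but every $d>\rho(v)$ exceeds the rank of some trace through $v$.

Order the traces by rank. If $\rho(v)<\rho(v')$, some trace through $v$ is strictly below all traces through $v'$. If the two items are equivalent, they have the same status, and each trace through either node has a trace through the other that is at least as close. By (C1), this total preorder induces the given relations $\trianglelefteq_n$. ∎

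**Theorem 2 (Total Similarity).** *Over total similarities, the following are decidable for a system $\mathcal E$, an $a$-positive formula $\varphi$ and an $a$-invariant $\psi$:*

1. *whether $\varphi$ is consistent with $\mathcal E$;*
2. *whether $\varphi$ entails $\psi$ on $\mathcal E$.*

*Proof.* (1) The formula $\varphi$ is consistent exactly if there is a table $\kappa$ such that every trace has a totally realizable $\kappa$-good profile. For one direction, take the true table. For the other, choose such a profile for each trace and realize it. Outer knowledge occurs only positively. So, by induction on its nesting, every entry that $\kappa$ declares true on a trace prefix is in fact true. Positivity then shows that $\varphi$ holds.

Consider the full tree of observation sequences of $a$. A table is a tuple of sets of nodes. A pair $(\pi,\lambda)$ is a labeling of the branch given by the observations of $\pi$. By Lemma 3, the criterion above is a monadic second-order sentence about this tree. Such sentences are decidable by Rabin's theorem [20].

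(2) Let profiles cover the counterfactuals of both formulas, and let $\psi=\mathsf G\beta$. Since $\beta$ is monotone in its components, $\psi$ fails exactly if there are a position $i$, components $\mathsf K_a\chi_1,\dots,\mathsf K_a\chi_k$ of $\beta$, and traces $\pi_0,\dots,\pi_k$ with the same observations up to $i$, such that

- each $\chi_l$ is false at $(\pi_l,i)$, and
- $\beta$ is false at $(\pi_0,i)$ when exactly these knowledge components are taken to be false.

Within the scope of the quantifier for $\kappa$, add the statement that such labeled branches through a common node exist. Require that they are totally realizable and $\kappa$-good for $\varphi$, and that equal traces carry equal profiles. The last condition lets us extend them to a choice of one profile per trace. The resulting sentence holds exactly when entailment fails. ∎

### 4.4 Side Results on the Limits of the Decidable Fragment

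Theorem 1 shows that Theorem 2 needs totality. To show that it needs the restrictions on $\varphi$ as well, we use counterfactuals as free bits.

A *bit family* consists of traces $e_{i,b}$ for $i\ge1$ and $b\in\{0,1\}$, together with their limit. The trace $e_{i,b}$ satisfies a fresh proposition $e$ at position $i$ only, and satisfies $\mathit{one}$ there iff $b=1$. Let $\mathit{bit}=(e\mathbin{\Box\!\!\to}_a\mathit{one})$.

On a trace $\pi$ outside the family, the values of $\mathit{bit}$ at positions $i\geq1$ can be prescribed freely by a total preorder. We put $\pi$ first, then one selected trace $e_{i,b}$ for each $i$, and then all other traces. Several families give independent bits.

**Proposition 1.** *Consistency over total similarities is undecidable for flat formulas (i) with positive outer knowledge of two agents, and (ii) with outer knowledge of one agent in both polarities.*

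*Proof.* In both systems, the traces outside the bit families carry an observable proposition $\mathit{main}$ from position $1$ on. All requirements are placed under $\mathsf X(\mathit{main}\to\cdot)$.

(i) It is undecidable whether two processes, each seeing only its own input stream, can produce outputs that satisfy a given LTL formula [19]. Let the main traces carry all input streams, and let each agent observe the inputs of one process. Replace each output by a free bit, and require $\mathsf G(\mathsf K_b\mathit{bit}\vee\mathsf K_b\neg\mathit{bit})$ for its owner $b$. This says exactly that the bit is a function of the inputs that $b$ has seen.

(ii) It is undecidable whether a lossy counter machine has a run from its initial configuration that visits a given state infinitely often [15, 22]. Take main traces $r_n$ for $n\ge1$, where $r_n$ satisfies $\mathit{born}$ at position $n$ only, together with their limit. The agent observes only $\mathit{main}$. Free bits encode the current transition and a flag $h_c$ for each counter $c$. We require the following.

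- The agent knows the current transition. The transitions form a path from the initial state that visits the given state infinitely often.
- The flag $h_c$ is false initially and at every zero test of $c$.
- It changes from false to true only at an increment of $c$, and only where $\mathit{born}$ holds.
- At every decrement of $c$, the formula $\neg\mathsf K_a\neg(h_c\wedge\mathsf X\neg h_c)$ holds.

Read the number of main traces with $h_c$ as the value of $c$. It grows by at most one at an increment, drops by at least one at a decrement, and otherwise does not grow. So every solution gives a lossy run. Conversely, every lossy run is represented by setting and clearing flags, since a fresh trace is born at each step. ∎

**Theorem 3 (Nested Counterfactuals).** *Consistency of YLTL formulas is $\Sigma^2_1$-complete, both over all similarities and over total ones. Hardness holds for one agent, without knowledge operators, and with counterfactuals nested to depth two.*

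*Proof.* For the upper bound, guess the similarity and the truth sets of all subformulas as a set of reals. The semantic clauses and totality can be checked in second-order arithmetic.

For hardness, consider the structure $(\mathcal P(\mathbb N);\subseteq,\mathit{Succ})$, where $\mathit{Succ}$ relates $\{n\}$ to $\{n+1\}$. An existential second-order sentence over it can guess addition and multiplication on singletons and verify their recursion equations. Truth of such sentences is therefore $\Sigma^2_1$-hard.

By the normal form of Enderton and Walkoe [5, 23], each such sentence is effectively equivalent to one of the form

$$\exists g_1\cdots\exists g_k\;\forall\bar x:\ \vartheta\big(\bar x,g_1(\bar x_1),\dots,g_k(\bar x_k)\big).\tag{4}$$

Here $\vartheta$ is quantifier-free, and each function $g_l$ is applied only to one tuple $\bar x_l$ of distinct variables from $\bar x$. We identify a set with its characteristic sequence, written from position $1$ on. The atomic relations, and hence $\vartheta$, are then expressible in LTL.

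The system consists of one bit family and the following traces, with the stated labels from position $1$ on:

- a trace labeled $\mathit{test}$ for each value of $\bar x$;
- a trace labeled $\mathit{arg}_l$ for each $l$ and each value of $\bar x_l$;
- a single trace $\mu$ labeled $\mathit{mark}$.

Define

$$\mathit{Read}_l(\chi)=\big(\mathit{mark}\vee(\mathit{arg}_l\wedge\neg\chi)\big)\mathbin{\Box\!\!\to}_a\mathit{mark}.$$

If $\mu$ is accessible, this says that every $\mathit{arg}_l$-trace $\le\mu$ satisfies $\chi$ at the current position. Our formula is $\mathsf X(\mathit{test}\to\Psi)$, where $\Psi$ is the conjunction of

1. $\mathit{mark}\mathbin{\Diamond\!\!\to}_a\mathit{mark}$, and $(\mathit{mark}\vee\mathit{arg}_l)\mathbin{\Diamond\!\!\to}_a\mathit{arg}_l$ for each $l$;
2. $\mathsf G\big((x\to\mathit{Read}_l(x))\wedge(\neg x\to\mathit{Read}_l(\neg x))\big)$ for each $l$ and each $x$ in $\bar x_l$;
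3. the LTL formula for $\vartheta$, with $\mathit{Read}_l(\mathit{bit})$ in place of $g_l(\bar x_l)$.

Suppose that some similarity satisfies this formula. Let $g_l(\bar z)$ be the sequence of values of $\mathit{bit}$ on the $\mathit{arg}_l$-trace for $\bar z$. On each test trace, conjunct 1 makes $\mu$ accessible and gives some $\mathit{arg}_l$-trace $\le\mu$. By conjunct 2, the only such trace is the one that agrees with the test trace on $\bar x_l$. So $\mathit{Read}_l(\mathit{bit})$ spells out $g_l(\bar x_l)$, and conjunct 3 gives (4).

Conversely, let $g_1,\dots,g_k$ witness (4). Prescribe their values as the free bits on the argument traces. For a test trace, use the total preorder with four levels: the trace itself, its $k$ matching argument traces, $\mu$, and all other traces. Then all three conjuncts hold. ∎

## 5 Related Work

The closest work is [8], which introduces YLTL and decides model checking for a given similarity. The earlier logic of [7] introduces 'Universal Would' and 'Existential Might' and decides satisfiability for non-nested temporal counterfactuals, again relative to a given relation. The second-order logic of [6] quantifies over causes but fixes subset-based similarity. The closure results of [3] hold for classes of similarity relations and do not concern the search for one. We know of no earlier result on quantifying over similarity relations on the traces of a given system.

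In propositional conditional logic the preorders are part of the model that is sought. Friedman and Halpern [10] show that satisfiability for the basic systems is PSPACE-complete, and NP-complete for bounded nesting, with or without totality. The gap that we find arises because one preorder on a fixed set of traces must serve infinitely many positions. The same authors describe plausibility orders on runs by local transition data [11], which is a precursor of our certificates. Describing an order by overlapping finite orders is standard in constraint LTL [4], and breakpoints go back to Miyano and Hayashi [18]. Lemma 3 must also handle infima that are not attained, while giving each trace only one rank.

Our tableaux with a recurrence condition follow Harel [12]. Fortin et al. [9] prove $\Sigma^2_1$-completeness for HyperCTL\* satisfiability, where the system is unknown and may be infinite. In Theorem 3 the system is finite and given. Tree automata for single-agent epistemic synthesis were introduced by van der Meyden and Vardi [16]. Van der Meyden and Wilke [17] eliminate positive knowledge from synthesis problems and obtain undecidability from an agent that observes nothing. Theorem 2 and Proposition 1(ii) adapt these two ideas.

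## 6 Conclusion & Outlook

We have studied how far YLTL model checking extends to unknown similarity relations. With the non-total relations that the logic permits, consistency is undecidable for one fixed formula, whether or not the relation must be definable. With total relations, ICE and similar invariants can be verified against all relations that satisfy a flat assumption with positive outer knowledge of the same agent.

We leave open the exact complexity of the problems in Theorem 2. That theorem quantifies over all total preorders, and we also leave open whether its problems stay decidable when the preorders must be both total and LTL-definable.

## References

[1] A. Arnold. Rational ω-languages are non-ambiguous. *Theoretical Computer Science* 26, 1983.

[2] J. R. Büchi. On a decision method in restricted second order arithmetic. In *Logic, Methodology and Philosophy of Science*, 1962.

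[3] M. Carelli, B. Finkbeiner, J. Siber. Closure and complexity of temporal causality. LICS 2025.

[4] S. Demri, D. D'Souza. An automata-theoretic approach to constraint LTL. *Information and Computation* 205, 2007.

[5] H. B. Enderton. Finite partially-ordered quantifiers. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik* 16, 1970.

[6] B. Finkbeiner, H. Frenkel, J. Siber. An information-flow perspective on explainability requirements: Specification and verification. KR 2025.

[7] B. Finkbeiner, J. Siber. Counterfactuals modulo temporal logics. LPAR 2023.

[8] B. Finkbeiner, J. Siber. Explainability requirements as hyperproperties. arXiv:2510.16402, 2025.

[9] M. Fortin, L. B. Kuijer, P. Totzke, M. Zimmermann. HyperLTL satisfiability is highly undecidable, HyperCTL\* is even harder. arXiv:2303.16699, 2023.

[10] N. Friedman, J. Y. Halpern. On the complexity of conditional logics. KR 1994.

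[11] N. Friedman, J. Y. Halpern. A qualitative Markov assumption and its implications for belief change. UAI 1996.

[12] D. Harel. Recurring dominoes: Making the highly undecidable highly understandable. *Annals of Discrete Mathematics* 24, 1985.

[13] T. Jech. *Set Theory*, 3rd edition. Springer, 2003.

[14] D. K. Lewis. *Counterfactuals*. Blackwell, 1973.

[15] R. Mayr. Undecidable problems in unreliable computations. *Theoretical Computer Science* 297, 2003.

[16] R. van der Meyden, M. Y. Vardi. Synthesis from knowledge-based specifications. CONCUR 1998.

[17] R. van der Meyden, T. Wilke. Synthesis of distributed systems from knowledge-based specifications. CONCUR 2005.

[18] S. Miyano, T. Hayashi. Alternating finite automata on ω-words. *Theoretical Computer Science* 32, 1984.

[19] A. Pnueli, R. Rosner. Distributed reactive systems are hard to synthesize. FOCS 1990.

[20] M. O. Rabin. Decidability of second-order theories and automata on infinite trees. *Transactions of the AMS* 141, 1969.

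[21] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[22] Ph. Schnoebelen. Lossy counter machines decidability cheat sheet. RP 2010.

[23] W. J. Walkoe. Finite partially-ordered quantification. *Journal of Symbolic Logic* 35, 1970.
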